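# A short convergence proof for minimization algorithms using a structured trust region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Conn, Gould and Toint for trust region algorithms that keep one radius for each element of a partially separable objective. The objective is bounded below on a closed convex set, its elements have bounded curvature, and the model curvatures are bounded in absolute value by a nondecreasing sequence $\beta_k$ with $\sum 1/\beta_k=\infty$. A potential that decreases at every iteration, successful or not, shows that the criticality measure has limit inferior zero. Under the further hypotheses used in the original proofs, we also obtain a true limit over the successful iterations and finite identification of the active constraints. Four hypotheses are taken in the form in which those proofs use them. Examples show that their printed wording is insufficient.

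**Keywords:** trust region methods, partial separability, convex constraints, potential function, active set identification.

## 1 Introduction

When an objective function is a sum of element functions, some elements may be modelled much more accurately than others. Conn, Gould and Toint [6] therefore proposed giving each element its own trust region radius. Their central result, [6, Theorem 6], is that the criticality measure $\alpha_k$ then satisfies $\liminf\alpha_k=0$. It allows convex constraints, inexact gradients, nonquadratic models and unbounded radii. It also allows the bound $\beta_k$ on the model curvature to grow, provided that $\sum 1/\beta_k=\infty$. With additional assumptions, they deduce a true limit [6, Theorem 9] and finite identification of the active set [6, Theorem 19].

Structured trust regions were studied further in the journal version [5], in the book [7], by Shahabuddin [13] and, without derivatives, by Liu and Li [10]. Our statements follow the report [6], and we have not made a line-by-line comparison with these later texts.

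The proof in [6] has two substantial parts. The first bounds the radii from below by estimating the ratio of achieved to predicted change in each element, with cases according to the sign and size of the prediction. The second is a counting argument due to Powell [11]. It divides the iterations according to the proportion of earlier successes, and treats one class by comparing subsequences and the other by a geometric series. This argument remains the standard tool for unbounded curvature, even with a single radius. It underlies the complexity bounds of [9] and [8, Lemmas 3.12 and 3.13], and is quoted in [12, Lemma 3.3].

We replace the first part by a short induction on absolute errors. We replace the second by a single inequality for

$$\Phi_k=\sum_{i=1}^p\int_0^{b_k}\log\frac{\Delta_{i,k}}{t}\,dt,$$

where the $\Delta_{i,k}$ are the radii and $b_k$ is a small multiple of $1/\beta_k$. No result on trust region methods is assumed.

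Several ingredients have precedents. Induction on the radius is standard when there is one element (see [8, Lemma 3.6]), and the product of the radii appears in [6, (3.44)]. Potentials combining the objective with the squared radius are used in stochastic optimization [1]. For constant $\beta_k$, our potential amounts to the usual logarithmic count of unsuccessful iterations [3, Lemma 2.3.1]. What we have not found elsewhere is the moving limit of integration, which absorbs any growth of $\beta_k$.

Section 2 describes the algorithms, and Section 3 proves their global convergence. Section 4 treats the active set, for bounded iterates and exact gradients. Section 5 examines the hypotheses, and Section 6 concludes.

## 2 The structured trust region framework

### 2.1 The problem and its models

We wish to minimize $f=\sum_{i=1}^p f_i$ over a closed convex set $X\subseteq\mathbf R^n$. Each element has a subspace $\mathcal N_i$ such that $f_i(x+w)=f_i(x)$ for $x\in X$ and $w\in\mathcal N_i$. We write $P_i$ for the orthogonal projection onto $\mathcal R_i=\mathcal N_i^\perp$, and $\|\cdot\|$ for the Euclidean norm. Our assumptions are labelled A.1, A.2, …, while the labels AS.1, AS.2, … always refer to [6].

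**A.1** Each $f_i$ is continuously differentiable on an open set containing $X$, and $f\ge f_{\rm low}$ on $X$ for some constant $f_{\rm low}$.

**A.2** There is an $L\ge0$ such that, for all $i$ and all $x,x+s\in X$,

$$|f_i(x+s)-f_i(x)-\langle\nabla f_i(x),s\rangle|\le\tfrac12L\|P_is\|^2 .$$

At iteration $k$ we have a point $x_k\in X$ and radii $\Delta_{i,k}>0$, the smallest of which is $\Delta_{\min,k}$. Each element has a differentiable model $m_{i,k}$, which depends on $x$ only through $P_ix$ and agrees with $f_i$ at $x_k$. Its gradient $g_{i,k}=\nabla m_{i,k}(x_k)$ satisfies

$$\|g_{i,k}-\nabla f_i(x_k)\|\le\kappa_1\Delta_{\min,k}.\tag{2.1}$$

Both gradients in (2.1) lie in $\mathcal R_i$. We set $g_k=\sum_ig_{i,k}$ and

$$\Delta_{g,k}=\max\{\Delta_{i,k}\mid P_ig_k\ne0\},\tag{2.2}$$

with $\Delta_{g,k}=\Delta_{\min,k}$ if $g_k=0$. Thus $\Delta_{g,k}\ge\Delta_{\min,k}$ in all cases.

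### 2.2 Sufficient decrease and curvature

For a trial step $s_k$, put

$$\delta f_{i,k}=f_i(x_k)-f_i(x_k+s_k),\qquad \delta m_{i,k}=m_{i,k}(x_k)-m_{i,k}(x_k+s_k).$$

Let $\delta f_k$ and $\delta m_k$ be their sums over $i$, and let $r_{i,k}=\delta m_{i,k}-\delta f_{i,k}$. The step must satisfy

$$x_k+s_k\in X,\qquad\|P_is_k\|\le\nu\Delta_{i,k}\ \text{ for all } i,\qquad\|s_k\|\le\nu\Delta_{g,k},\tag{2.3}$$

and

$$\delta m_k\ge\kappa_2\alpha_k\min\{\alpha_k/\beta_k,\ \Delta_{g,k}\}.\tag{2.4}$$

Here $\kappa_1$, $\kappa_2$ and $\nu$ are positive constants. The number $\alpha_k$ measures criticality, and for now we need only that $\alpha_k\ge0$. The numbers $\beta_k$ bound the curvature of the models.

**A.3** The sequence $\beta_k\ge1$ is nondecreasing and, for some $\kappa_0>0$ and all $i$ and $k$,

$$|\delta m_{i,k}+\langle g_{i,k},s_k\rangle|\le\kappa_0\beta_k\|P_is_k\|^2 .$$

**A.4** $\sum_{k\ge0}1/\beta_k=\infty$.

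The norms in [6] may vary with $i$ and $k$, but AS.5 makes them uniformly equivalent to the Euclidean norm. That setting is therefore covered by adjusting $L$, $\kappa_0$, $\kappa_1$ and $\nu$. Assumption A.4 is AS.6. Assumptions A.2 and A.3 are the bounds (2.27) and (2.28) of [6], with absolute values, as they are applied there in (3.2)–(3.3). We return to this point in Section 5.3.

### 2.3 The class of algorithms

The constants satisfy $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $\ 0<\eta_1\le\eta_2<\eta_3<1$, $\ 0<\mu_1<\mu_2<1$ and

$$\eta_2-\eta_1\ge\frac{p-1}{p}(\mu_1+\mu_2).\tag{2.5}$$

**Algorithm** ([6, Section 2.3]). Given $x_0\in X$ and positive initial radii, perform the following steps for $k=0,1,\dots$

**step 1: models and trial step.** Choose models and a step satisfying (2.1), (2.3) and (2.4).

**step 2: acceptance.** If $\delta f_k\ge\eta_1\delta m_k$, call the iteration *successful* and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$. The set of successful iterations is denoted by $\mathcal S$.

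**step 3: element fit.** Element $i$ is *negligible* if $|\delta m_{i,k}|\le\mu_1\delta m_k/p$, and *meaningful* otherwise.

- A meaningful element is *good* if $r_{i,k}\le(1-\eta_3)\delta m_k/p$, *poor* if $r_{i,k}>(1-\eta_2)\delta m_k/p$, and *fair* otherwise.
- A negligible element is *good* if $|\delta f_{i,k}|\le\mu_2\delta m_k/p$, and *poor* otherwise.

**step 4: radii.** Choose the new radii so that

$$\frac{\Delta_{i,k+1}}{\Delta_{i,k}}\in\begin{cases}[1,\gamma_3]&\text{if $i$ is good and }k\in\mathcal S,\\ \{1\}&\text{if $i$ is good and }k\notin\mathcal S,\\ [\gamma_2,1]&\text{if $i$ is fair},\\ [\gamma_1,\gamma_2]&\text{if $i$ is poor}.\end{cases}$$

**End of Algorithm**

We need three facts about this mechanism. The first and third correspond to Lemmas 3 and 2 of [6]. Define

$$c_1=\kappa_1\nu+(\kappa_0+\tfrac12L)\nu^2,\qquad\theta=\min\{1-\eta_3,\ \mu_2-\mu_1\}/p .$$

**Lemma 1** *Suppose that A.1–A.3 hold. Then, for all $i$ and $k$:*

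1. *$|r_{i,k}|\le c_1\beta_k\Delta_{i,k}^2$;*
2. *if $|r_{i,k}|\le\theta\,\delta m_k$, then $\Delta_{i,k+1}\ge\Delta_{i,k}$;*
3. *if $k\notin\mathcal S$, then no radius increases, and some radius is multiplied by at most $\gamma_2$.*

**Proof.** By A.2 and A.3,

$$|r_{i,k}|\le|\langle g_{i,k}-\nabla f_i(x_k),P_is_k\rangle|+(\kappa_0\beta_k+\tfrac12L)\|P_is_k\|^2 .$$

Part 1 follows from (2.1), (2.3) and $\beta_k\ge1$.

In part 2 the element is good. This is immediate if it is meaningful. If it is negligible, then $|\delta f_{i,k}|\le|\delta m_{i,k}|+|r_{i,k}|\le\mu_2\delta m_k/p$.

For part 3, it suffices to show that an iteration with no poor element is successful. At such an iteration, $r_{i,k}$ is at most $(1-\eta_2)\delta m_k/p$ for meaningful elements and at most $(\mu_1+\mu_2)\delta m_k/p$ for negligible ones. Since $\mu_1<1$, either $\delta m_k=0$ or at most $p-1$ elements are negligible. In both cases, summing and using (2.5) gives

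$$\delta m_k-\delta f_k\le\Big(1-\eta_2+\frac{p-1}{p}(\mu_1+\mu_2)\Big)\delta m_k\le(1-\eta_1)\delta m_k.\qquad\square$$

## 3 Global convergence

We begin by showing that the radii and the predicted decrease remain at least of order $1/\beta_k$ while the criticality measure is bounded away from zero. Given $\epsilon>0$, set

$$\tau=\min\Big\{\epsilon,\ \beta_0\Delta_{\min,0},\ \frac{\gamma_1^2\theta\kappa_2\epsilon}{c_1}\Big\},\qquad b_k=\frac{\tau}{\beta_k}.$$

**Lemma 2** *Suppose that A.1–A.3 hold and that $\alpha_k\ge\epsilon$ for all $k<N$. Then, for all $k<N$,*

$$\delta m_k\ge\kappa_2\epsilon b_k\qquad\text{and}\qquad\Delta_{\min,k+1}\ge b_k .$$

**Proof.** We have $\Delta_{\min,0}\ge b_0$, and $b_k$ is nonincreasing. By induction we may therefore assume that $\Delta_{\min,k}\ge b_k$. The first inequality then follows from (2.4) and $\tau\le\epsilon$.

If $\Delta_{i,k}\ge b_k/\gamma_1$, step 4 gives $\Delta_{i,k+1}\ge b_k$. Otherwise, part 1 of Lemma 1 gives

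$$|r_{i,k}|\le c_1\tau b_k/\gamma_1^2\le\theta\kappa_2\epsilon b_k\le\theta\,\delta m_k,\tag{3.1}$$

and part 2 gives $\Delta_{i,k+1}\ge\Delta_{i,k}\ge b_k$. $\square$

We can now prove the main result, which is Theorem 6 of [6].

**Theorem 3** *Suppose that A.1–A.4 hold. Then $\liminf_{k\to\infty}\alpha_k=0$.*

**Proof.** Suppose not. After discarding finitely many iterations and renumbering, we have $\alpha_k\ge\epsilon>0$ for all $k$. Define

$$\Phi_k=\sum_{i=1}^p\int_0^{b_k}\log\frac{\Delta_{i,k}}{t}\,dt .$$

This is finite, and it is nonnegative because $\Delta_{i,k}\ge b_k$. Since $b_{k+1}\le b_k\le\Delta_{i,k+1}$ by Lemma 2,

$$\Phi_{k+1}\le\sum_{i=1}^p\int_0^{b_k}\log\frac{\Delta_{i,k+1}}{t}\,dt=\Phi_k+b_k\sum_{i=1}^p\log\frac{\Delta_{i,k+1}}{\Delta_{i,k}}.\tag{3.2}$$

Put $a=p\log\gamma_3\ge0$ and $d=\log(1/\gamma_2)>0$. At an unsuccessful iteration, $f$ is unchanged and $\Phi$ falls by at least $d\,b_k$, by (3.2) and part 3 of Lemma 1. At a successful iteration, $\Phi$ rises by at most $a\,b_k$, while $f$ falls by at least $\eta_1\kappa_2\epsilon b_k$, by Lemma 2. In both cases the nonnegative quantity

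$$V_k=\Phi_k+\frac{a+d}{\eta_1\kappa_2\epsilon}\,\big(f(x_k)-f_{\rm low}\big)$$

satisfies $V_{k+1}\le V_k-d\,b_k$. Hence

$$\sum_{k<N}\frac1{\beta_k}\le\frac{V_0}{d\,\tau}\tag{3.3}$$

for every $N$, which contradicts A.4. $\square$

The same inequality bounds the number of iterations. The orders below agree with those known for a single radius [8], [9].

**Corollary 4** *Suppose that A.1–A.3 hold and that $\beta_k=O((k+1)^\sigma)$ for some $\sigma\in[0,1]$. Let $N$ be the first index with $\alpha_N<\epsilon$. As $\epsilon\to0$, we have $N=O(\epsilon^{-2/(1-\sigma)})$ if $\sigma<1$, and $\log(N+1)=O(\epsilon^{-2})$ if $\sigma=1$.*

**Proof.** The derivation of (3.3) uses $\alpha_k\ge\epsilon$ only for $k<N$. For small $\epsilon$, the number $\tau$ is a fixed multiple of $\epsilon$. Moreover $\Phi_0=b_0\sum_i[1+\log(\Delta_{i,0}/b_0)]$. The right-hand side of (3.3) is therefore $O(\epsilon^{-2})$. Its left-hand side is at least a fixed multiple of $N^{1-\sigma}$ if $\sigma<1$, and of $\log(N+1)$ if $\sigma=1$. $\square$

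The remaining results require AS.9, which we use only at successful iterations.

**A.5** $\beta_k\,\delta f_k\to0$ as $k\to\infty$ in $\mathcal S$.

**Lemma 5** *Suppose that A.1, A.3 and A.5 hold. Let $\epsilon>0$ and $\mathcal K=\{k\in\mathcal S\mid\alpha_k\ge\epsilon\}$. Then $\beta_k\Delta_{g,k}\to0$ as $k\to\infty$ in $\mathcal K$, and*

$$T_q\stackrel{\rm def}{=}\sum_{k\in\mathcal K,\ k\ge q}\Delta_{g,k}\to0\quad\text{as }q\to\infty .$$

**Proof.** For $k\in\mathcal K$, (2.4) gives $\beta_k\delta f_k\ge\eta_1\kappa_2\epsilon\min\{\epsilon,\beta_k\Delta_{g,k}\}$, so A.5 proves the first claim. It follows that $\delta f_k\ge\eta_1\kappa_2\epsilon\Delta_{g,k}$ for large $k\in\mathcal K$. Since $\sum_{k\in\mathcal S}\delta f_k\le f(x_0)-f_{\rm low}$, the series $\sum_{k\in\mathcal K}\Delta_{g,k}$ converges. $\square$

To obtain a true limit, we must relate $\alpha_k$ to the objective. A point $x\in X$ is *critical* if $\langle\nabla f(x),z-x\rangle\ge0$ for all $z\in X$.

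**A.6** There is a continuous function $\chi\ge0$ on $X$ that vanishes exactly at the critical points and is uniformly continuous on the set of iterates. Moreover, $\alpha_k-\chi(x_k)\to0$ along every subsequence on which $g_k-\nabla f(x_k)\to0$.

This is AS.8 as it is used in [6, (3.62)–(3.65) and Corollary 10], where $\chi(x)$ is written $\alpha(x,f,X)$. The next result is Theorem 9 of [6]. Its deduction from Theorem 3 is the classical one, which goes back to Thomas [14] and is also followed in [6].

**Theorem 6** *Suppose that A.1–A.6 hold and that $\mathcal S$ is infinite. Then $\alpha_k\to0$ as $k\to\infty$ in $\mathcal S$.*

**Proof.** Fix $\epsilon>0$, and take $\mathcal K$ and $T_q$ from Lemma 5. We show that $\limsup_{k\in\mathcal S}\alpha_k\le\epsilon$, which is clear if $\mathcal K$ is finite.

For $q\in\mathcal K$, Theorem 3 provides a first index $l>q$ with $\alpha_l<\epsilon$. All successful iterations in $[q,l)$ belong to $\mathcal K$. Let $j$ be the last of them. Since unsuccessful iterations enlarge no radius,

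$$\|x_l-x_q\|\le\nu T_q,\qquad\Delta_{\min,q}\le T_q,\qquad\Delta_{\min,l}\le\gamma_3\Delta_{\min,j}\le\gamma_3T_q .$$

By (2.1) and A.6, it follows that $\alpha_q-\alpha_l\to0$ as $q\to\infty$ in $\mathcal K$. As $\alpha_l<\epsilon$, the claim follows. $\square$

**Corollary 7** *Suppose that A.1–A.6 hold. If $\mathcal S$ is finite, or if $g_k-\nabla f(x_k)\to0$, then every limit point of $\{x_k\}$ is critical.*

**Proof.** If $\mathcal S$ is finite, then $x_k$ eventually equals some $x_*$, and $\Delta_{\min,k}\to0$ by part 3 of Lemma 1. By (2.1) and A.6, $\alpha_k\to\chi(x_*)$, and this limit is zero by Theorem 3. If $\mathcal S$ is infinite, every limit point of $\{x_k\}$ is a limit point of $\{x_k\}_{k\in\mathcal S}$. Along this subsequence $\chi(x_k)\to0$, by Theorem 6 and A.6. $\square$

## 4 Finite identification of the active set

Identification results for a single radius are given in [2] and [4]. From the proof in [6], which builds on [4], we keep two ideas: the choice of a maximal active set, and the comparison of a rejected step with the accepted step that follows it. We do not need connected components of critical points or projections onto cones. One comparison replaces the two contradiction arguments of [6, Theorems 18 and 19].

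### 4.1 Assumptions on the constraints and the criticality measure

Let the convex set $X$ be given as $\{x\mid h_j(x)\ge0,\ j=1,\dots,n_c\}$, where the $h_j$ are continuously differentiable. Write $A(x)=\{j\mid h_j(x)=0\}$.

**A.7** The sequence $\{x_k\}$ is bounded. At each of its limit points $x_*$ there are multipliers $\lambda_j\ge0$ with $\nabla f(x_*)=\sum_{j\in A(x_*)}\lambda_j\nabla h_j(x_*)$.

**A.8** $g_k=\nabla f(x_k)$ for all $k$.

**A.9** There are $\alpha_*>0$ and $\phi>0$ such that $A(x_*)\subseteq A(x_k+s_k)$ whenever $x_*$ is a limit point, $\|x_k-x_*\|\le\phi$ and $\alpha_k<\alpha_*$.

Assumption A.7 follows from AS.11 and AS.12, where finiteness of all limit points means boundedness (see [6, (4.6) and Lemma 14]). Assumption A.8 follows from AS.13. In this section $\alpha_k$ stands for the measure $\bar\alpha_k$ of [6], which satisfies (2.4) by AS.14. Finally, A.9 is AS.15 in the form used in [6, (4.54)–(4.55)]. We do not assume A.6.

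### 4.2 Constraint identification

The following is Theorem 19 of [6].

**Theorem 8** *Suppose that A.1–A.5 and A.7–A.9 hold. Then all limit points of $\{x_k\}$ have the same active set $A_*$, and $A(x_k)=A_*$ for all large $k$.*

**Proof.** Let $\Omega$ be the compact set of limit points, and let $A_*$ be maximal for inclusion among their active sets. Put

$$F=\{x\in X\mid A_*\subseteq A(x)\},\qquad D_k=\operatorname{dist}(x_k,\Omega\cap F).$$

The set $F$ is closed, and every point of $\Omega\cap F$ has active set $A_*$. By A.9,

$$D_k\le\phi\ \text{ and }\ \alpha_k<\alpha_*\quad\Longrightarrow\quad x_k+s_k\in F.\tag{4.1}$$

Take $\mathcal K$ and $T_q$ from Lemma 5, with $\epsilon=\alpha_*$.

*We first show that $D_k\to0$.* We have $\liminf D_k=0$, and every limit point of the iterates lying in $F$ belongs to $\Omega\cap F$. Given $\zeta\in(0,\phi/2]$, we can thus choose $q$ such that $D_q\le\zeta$, $\ \nu T_q\le\zeta$, and $D_k\le\zeta$ whenever $k\ge q$ and $x_k\in F$. Then

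$$D_k\le\zeta+\sum_{l\in\mathcal K,\ q\le l<k}\|s_l\|\le2\zeta\qquad(k\ge q)$$

by induction. Indeed, an unsuccessful iteration does not move the iterate, and an iteration in $\mathcal K$ moves it by $\|s_k\|$. Any other iteration ends in $F$, by (4.1), so that $D_{k+1}\le\zeta$.

Hence $D_k\to0$, and all limit points have active set $A_*$. By continuity of the $h_j$, it also follows that $A(x_k)\subseteq A_*$ for large $k$.

*We next show that $\mathcal K$ is finite.* Suppose not. Its complement is infinite by Theorem 3, so there are infinitely many $k\in\mathcal K$ with $k-1\notin\mathcal K$. Let $k\to\infty$ through such indices, chosen so that $x_k$ tends to some $x_*$. Write

$$\Delta=\Delta_{g,k},\qquad y=x_{k-1}+s_{k-1},\qquad z=x_k+s_k .$$

Lemma 5 gives $\beta_k\Delta\to0$, and in particular $\Delta\to0$. Therefore (2.3), (2.4) and A.3 give

$$\langle g_k,z-x_k\rangle=-\delta m_k+o(\Delta)\le-\kappa_2\alpha_*\Delta+o(\Delta).\tag{4.2}$$

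We claim that, for large $k$,

$$\alpha_{k-1}<\alpha_*,\qquad\|y-x_k\|=O(\Delta),\qquad\langle g_k,y-x_k\rangle=o(\Delta).\tag{4.3}$$

If $k-1\in\mathcal S$, this holds because $k-1\notin\mathcal K$ and $y=x_k$.

Otherwise $x_{k-1}=x_k$ and $g_{k-1}=g_k$, so (2.2) and step 4 give $\Delta\le\Delta_{g,k-1}\le\Delta/\gamma_1$. Thus $y-x_k=s_{k-1}$ has norm $O(\Delta)$. By A.3 and the continuity of $\nabla f$ at $x_*$, both $\delta m_{k-1}$ and $\delta f_{k-1}$ equal $-\langle g_k,s_{k-1}\rangle+o(\Delta)$. Since the step was rejected,

$$0\le(1-\eta_1)\delta m_{k-1}<\delta m_{k-1}-\delta f_{k-1}=o(\Delta).$$

Hence $\delta m_{k-1}=o(\Delta)$, which gives the last part of (4.3). It also gives the first, because $\alpha_{k-1}\ge\alpha_*$ and (2.4) would imply $\delta m_{k-1}\ge\kappa_2\alpha_*\Delta$ for large $k$. This proves the claim.

By (4.1) and (4.3), $y\in F$. For $j\in A_*$, the function $h_j$ therefore vanishes at $y$ and is nonnegative on the segment $[y,z]\subseteq X$, so that $\langle\nabla h_j(y),z-y\rangle\ge0$. Both $x_k$ and $y$ tend to $x_*$, and $\|z-y\|=O(\Delta)$. Using A.7 and A.8, we obtain

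$$\langle g_k,z-y\rangle=\sum_{j\in A_*}\lambda_j\langle\nabla h_j(y),z-y\rangle+o(\Delta)\ge-o(\Delta).$$

Adding the last relation of (4.3) contradicts (4.2). Thus $\mathcal K$ is finite.

*We conclude.* By (4.1), every sufficiently late successful iteration ends in $F$. If $\mathcal S$ is infinite, it follows that $x_k\in F$ for all large $k$. If $\mathcal S$ is finite, $x_k$ eventually equals its limit, which lies in $F$. In both cases $A_*\subseteq A(x_k)$ for large $k$, and the reverse inclusion was shown above. $\square$

## 5 Extensions and limits

### 5.1 Less smooth element functions

Theorem 3 depends on A.2 only through (3.1). Let $\rho(t)$ be the supremum of the left-hand side of A.2 over all $i$, all iterates $x$, and all $s$ with $x+s\in X$ and $\|P_is\|\le t$. It is enough that $\rho(t)=o(t)$ as $t\to0$. Indeed, with $L=0$ in the definition of $c_1$, the first inequality of (3.1) becomes

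$$|r_{i,k}|\le\rho(\nu b_k/\gamma_1)+c_1\tau b_k/\gamma_1^2 .$$

Since $b_k\le\tau$, this is at most $\theta\kappa_2\epsilon b_k$ for all $k$ once $\tau$ is chosen small enough.

If the iterates are bounded, A.1 already implies $\rho(t)=o(t)$. This is because $f_i(x_k+s)=f_i(x_k+P_is)$, and $\nabla f_i$ is uniformly continuous on a compact neighbourhood of the closure of the iterates. Furthermore, if A.5 holds and $\liminf\alpha_k>0$, then Lemma 5 shows that the iterates are bounded.

Thus A.2 can be omitted from Theorem 3 when the iterates are bounded or A.5 holds. It can consequently be omitted altogether from Theorems 6 and 8.

### 5.2 Weaker decrease conditions

Theorem 3 uses neither the definition (2.2) nor the last inequality of (2.3), but only $\Delta_{g,k}\ge\Delta_{\min,k}$. Theorem 6 needs in addition only $\|s_k\|\le\nu\Delta_{g,k}$. We may therefore replace $\Delta_{g,k}$ by $\Delta_{\min,k}$ in the first theorem, and by $\max\{\Delta_{\min,k},\nu_3\|s_k\|\}$ with $\nu_3>0$ in the second. These are the variants of [6, Section 5.3].

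### 5.3 The wording of the hypotheses

Assumptions A.2, A.3, A.6 and A.9 state what the proofs in [6] use. Read literally, the corresponding printed hypotheses are weaker. We now show that each literal reading makes one of the theorems false.

In all four examples $p=1$, the gradients are exact, $\gamma_1=\gamma_2=\frac12$, $\gamma_3=\nu=2$ and $\kappa_2=\frac14$. We write $\Delta$ for the current radius. The requirement $\mathcal N_1\ne\{0\}$ of [6] is met by appending an idle variable.

**Model curvature.** Definition (2.28) of [6] records only positive curvature. Take $f(x)=\sin x$ on $\mathbf R$, $x_0=0$, the model $s-s^2/(\eta_1\Delta)$ and the step $-\Delta$. That definition gives $\beta_k=1$, and (2.4) holds with $\alpha_k=|g_k|=1$. Since $\delta f_k\le\Delta<\eta_1\delta m_k$, every step is rejected, and the conclusion of Theorem 3 fails.

**Element curvature.** The bound (2.27) is attributed in [6] to AS.4, which asks only for a bounded continuous gradient. To see that this is not enough, we prescribe a run in $\mathbf R^2$ starting at the origin. In phase $j=1,2,\dots$, the radius starts at 1. It is halved at each of $2^j$ rejected steps $(\Delta,\Delta)$, and then doubled at each of $2^j$ accepted steps $(\Delta,0)$. The iterates tend to infinity along the first axis.

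Choose $\psi\in C^1(\mathbf R)$ with $-1\le\psi'\le0$ and $\psi'=-1$ at the iterates, so that $\psi$ falls by $\min\{\Delta,2^{-j}\}$ over each accepted step of phase $j$. The total fall in that phase is at most $(j+1)2^{-j}$, so $\psi$ is bounded below. Choose a positive $w\in C^1(\mathbf R)$ with bounded derivative such that $w(u)\le\Delta/2$ at each rejected trial point $(u,\Delta)$. Set

$$f(u,v)=\psi(u)+2\Big(\sqrt{v^2+w(u)^2}-w(u)\Big).$$

This function is bounded below and has a bounded continuous gradient, equal to $(-1,0)$ at every iterate.

The steps $(\Delta,\Delta)$ do not reduce $f$, so they are rejected when a linear model is used. For the steps $(\Delta,0)$, use the model quadratic in $u$ that interpolates $f$ at the trial point. Its curvature lies in $[0,2^{j-1}]$, and equals $2^{j-1}$ when $\Delta=2^{1-j}$. With $\beta_k$ equal to one plus the largest curvature so far, we have $2^{j-2}\le\beta_k\le2^j$ in phase $j$. Hence (2.4) and A.4 hold, although $\alpha_k=\|g_k\|=1$ throughout.

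**Continuity of the measure.** The wording of AS.8 does not mention continuity in $x$. Take $f(u,v)=u$ on $X=\{u\ge0\}$, $x_0=(4,0)$, initial radius 1, and the models $f(x_k)+s_1-s_2^2$. Repeat a cycle consisting of one rejected step $(0,\Delta)$, which halves the radius, and two accepted steps $(-\Delta,0)$, which keep it. The first coordinate always exceeds 2.

Let $w(x)$ equal the radius with which a cycle starts if $x$ is its starting point, and let $w=1$ elsewhere. With $P_X$ the projection onto $X$, the measure $w(x)\|P_X(x-\nabla h(x))-x\|$ for a function $h$ satisfies AS.7 and the wording of AS.8. Conditions (2.4) and A.1–A.5 hold, yet $\alpha_k=1$ at the second accepted step of every cycle. The conclusion of Theorem 6 fails.

**The active set of the trial point.** The wording of AS.15 restricts only trial points whose active set is a proper subset of the nearby critical one. Take $f(u,v)=v^2-u^2$ on $[-1,1]^2$, exact models, constant radius 3, $x_k=((-1)^k,2^{-k-1})$ and $\alpha_k=2^{-k-1}$.

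Then $\delta f_k=\delta m_k=\frac34\alpha_k^2$, and both limit points $(\pm1,0)$ are nondegenerate. The wording of AS.15 holds vacuously, because every step jumps to the opposite face. The active set alternates forever, so the conclusion of Theorem 8 fails.

## 6 Conclusions

Under A.1–A.4, global convergence of the structured trust region method rests on two observations. While $\alpha_k\ge\epsilon$, no radius falls below a fixed multiple of $1/\beta_k$. A nonnegative potential then loses a fixed multiple of $1/\beta_k$ at every iteration. This removes the element ratio estimates and Powell's counting argument, and it gives an iteration bound with no further work.

Inequality (3.2) does not depend on partial separability or on the geometry of $X$. It may therefore also shorten other analyses that allow unbounded model curvature, such as those in [8] and [15].
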